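\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\f}{\bm{f}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\ttau}{\bm{\tau}}
\newcommand{\LL}{\mathcal{L}}

\title{Congestion Tolls under Unknown Preferences:\\ Exact Limits of Learning and Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Road users differ in their values of time. The tolls that minimize the total cost of travel depend on these values, which a planner does not observe. Jalota, Gopalakrishnan, Azizan, Johari, and Pavone showed that efficient tolls can nevertheless be learned from aggregate flows when travel times are fixed. They asked what happens when travel times depend on the flow.

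We answer this question by determining exactly how close to the optimum a planner can get. Suppose that travel times have the standard form $b_e+a_ex^d$ and that values of time follow a distribution $F$, independently of trips. We show that the marginal-cost toll evaluated at the mean value of time is within a factor $\E[v]/(\E[v^{1/(d+1)}])^{d+1}$ of optimal on every network. For every $F$, any smaller factor is NP-hard to achieve, even for a planner who knows all users and dictates their routes. Suppose instead that only the range of the values of time is known. For every class of convex travel time functions, we then identify one constant that is the guarantee of an explicit toll, the limit of learning from aggregate flows, and the limit of polynomial-time computation with complete information. Finally, for a fixed population and travel times of the standard form, a simple online update of flat tolls attains these factors with an additive loss that does not grow with the horizon.
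\end{abstract}

\section{Introduction}

A driver who enters a congested road delays everyone else on it and has no reason to take this delay into account. The classical remedy is a toll equal to the cost of the delay~\cite{pigou,beckmann}. When users are heterogeneous, this cost depends on who is delayed. The efficient toll on a road is proportional to the average value of time of the people who use it at the optimum~\cite{dial,yanghuang}. Road sensors count vehicles but do not report values of time, so a planner lacks the data that this formula requires.

Jalota et al.~\cite{jalota} showed that the missing data are not needed if each road has a fixed travel time and a capacity. Their planner adjusts tolls using only the aggregate flows of earlier periods. It obtains $O(\sqrt T)$ regret and capacity violation over $T$ periods, where the objective is total travel time weighted by values of time. They left open the extension to congestion games, in which the travel time of a road grows with its flow.

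Congestion changes the problem, because the planner can now gain by \emph{separating} users. Of two identical roads, it can keep one fast for those who value time highly and crowd everyone else onto the other. The objective is no longer convex, and the best separation depends on preferences. A planner who ignores this and tolls every road at one reference value of time gives up some efficiency. In this work we determine how much is given up, and whether learning or complete information can recover it.

\subsection{Our Contributions}

We first consider the Bureau of Public Roads (BPR) travel times $b_e+a_ex^d$, with values of time distributed according to $F$ independently of users' trips. Define
\begin{equation}\label{eq:A}
A_d(F)=\frac{\E_F[v]}{\big(\E_F[v^{1/(d+1)}]\big)^{d+1}}.
\end{equation}
We prove that the marginal-cost toll at the mean value of time is within a factor $A_d(F)$ of the optimum on every network (Theorem~\ref{thm:mean}). Our main result is that, \emph{for every $F$}, achieving any smaller factor is NP-hard (Theorem~\ref{thm:hard}). In the worst case over networks, a planner who knows only the mean therefore does as well as any polynomial-time planner who knows everything, unless $\mathrm{P}=\mathrm{NP}$. The fraction of the cost that is out of reach, $1-1/A_d(F)$, is precisely Atkinson's inequality index~\cite{atkinson} of $F$ with aversion parameter $d/(d+1)$.

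We then let values of time depend on trips arbitrarily, and assume only that they lie in an interval $[1,\rho]$. For every class $\LL$ of convex travel time functions, we define a constant $K_\rho(\LL)$ and prove three statements.
\begin{enumerate}
\item An explicit toll, which depends only on the flow of the road that it prices, is within a factor $K_\rho(\LL)$ of the optimum for all networks and users (Theorem~\ref{thm:range}).
\item No policy that observes aggregate flows guarantees a smaller factor, whatever its horizon and computing power (Theorem~\ref{thm:learn}).
\item Achieving a smaller factor with complete information is NP-hard (Theorem~\ref{thm:hard}).
\end{enumerate}
For affine travel times the constant is $(1+\sqrt\rho)^2/(4\sqrt\rho)$. It exceeds one whenever $\rho>1$ and $\LL$ contains a nonconstant function. Hence the sublinear regret of~\cite{jalota} does not extend to congestion games.

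The tolls above respond to the current flow. For BPR networks with a fixed population, we also attain both factors with flat tolls that are announced in advance and updated from past flows, as in~\cite{jalota}. The additional loss is a multiple of one period's optimal cost, and the multiple depends on neither the horizon nor the size of the network (Theorem~\ref{thm:flat}).

\paragraph{Organization:} Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:upper} analyzes the tolls, and Section~\ref{sec:lower} gives the matching lower bounds. Section~\ref{sec:num} evaluates the constants and Section~\ref{sec:conc} concludes. The appendices contain the remaining proofs.

\section{Literature Review}\label{sec:lit}

Tolls for heterogeneous users have been studied under two objectives. The first is unweighted total travel time. This objective is convex, and optimal tolls can be computed efficiently from complete information~\cite{cole,fleischer,karakostas}. Brown and Marden~\cite{brown} and Meir and Parkes~\cite{meir} bound its degradation when users' sensitivity to tolls is misjudged. The expression $(1+s)^2/(4s)$ appears in~\cite{meir} for affine travel times. Su et al.~\cite{su} study users who differ in the value of their trips. In contrast to these works, we weight each user's travel time by that user's value of time.

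For this second objective, it is known that anonymous tolls support the optimum~\cite{dial,yanghuang} and that the optimization problem is not convex~\cite{engelson}. Han and Yang~\cite{han} bound the inefficiency of given tolls. To our knowledge, the approximability of this problem had not been determined.

Another line of work finds tolls by trial and error. Yang et al.~\cite{yangmenglee} average marginal-cost tolls over successive trials when demand is unknown. Bhaskar et al.~\cite{bhaskar} and Roth et al.~\cite{roth} induce target flows from observed equilibria. These results concern users with a common value of time. Jalota et al.~\cite{jalota} allow heterogeneous users but fix the travel times. We show that the two features together create an obstacle to learning, and we measure it exactly.

Closest in spirit is the theorem of Paccagnan and Gairing~\cite{paccagnan} that taxes achieve the best polynomial-time approximation in atomic congestion games. (See~\cite{meyers} for earlier hardness results.) Their hardness comes from the indivisibility of users, and their taxes are computed from the whole instance. Our users are infinitesimal, our hardness comes from heterogeneity, and our tolls need neither the network nor the demand.

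We use several known tools. The upper bounds start from the variational inequality argument of Correa et al.~\cite{correa}. The hardness proof uses set systems in the style of Lund and Yannakakis~\cite{lund} and Feige~\cite{feige}. It excludes unintended paths with additive labels, following Chuzhoy et al.~\cite{chuzhoy}, and it uses the expansion of random Cayley graphs~\cite{alon}.

\section{Model and Problem Formulation}\label{sec:model}

This section describes the users (Section~\ref{sec:users}), the planner's objective (Section~\ref{sec:system}), and the performance measures (Section~\ref{sec:perf}). The model is that of~\cite{jalota}, with nonatomic users and with flow-dependent travel times in place of capacities.

\subsection{Preliminaries and User Optimization}\label{sec:users}

The network is a directed graph $G=(V,E)$. Edge $e$ has travel time $l_e(x)$ at flow $x$. Each $l_e:[0,\infty)\to[0,\infty)$ is continuous, convex, and nondecreasing, and is either positive on $(0,\infty)$ or identically zero. Edges with zero travel time are \emph{connectors}, and every class $\LL$ of travel time functions is understood to allow them. A \emph{BPR network of degree $d$}, for an integer $d\ge1$, has $l_e(x)=b_e+a_ex^d$ with $a_e,b_e\ge0$.

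A user type $u=(w_u,\lambda_u,v_u)$ consists of a connected origin-destination (O-D) pair $w_u$, a cost $\lambda_u\in[0,\infty]$ of not traveling, and a value of time $v_u\ge0$. We call $(w_u,\lambda_u)$ the user's \emph{trip}. A \emph{population} is a finite measure $\mu$ on types with $\int v_u\,d\mu<\infty$. The options of a user are the paths joining $w_u$ and the outside option $o$, which contains no edges. An \emph{assignment} $\f$ gives each type, measurably, a probability distribution $(f_{P,u})_P$ over its options. Its edge flows, weighted edge flows, and outside cost are
\[
x_e=\int\sum_{P\ni e}f_{P,u}\,d\mu,\qquad
y_e=\int v_u\sum_{P\ni e}f_{P,u}\,d\mu,\qquad
O(\f)=\int\lambda_uf_{o,u}\,d\mu .
\]
We write $x_e',y_e'$ for the flows of an assignment $\f'$.

A \emph{toll schedule} on edge $e$ is a continuous function $\tau_e:[0,\infty)\to[0,\infty)$ of its flow. A constant schedule is a \emph{flat toll}.

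\begin{definition}[Equilibrium]
An assignment is an equilibrium if almost every type uses only its cheapest options. Here a path $P$ costs $\sum_{e\in P}\big(v_ul_e(x_e)+\tau_e(x_e)\big)$ and the outside option costs $\lambda_u$.
\end{definition}

Equilibria exist because costs are continuous in the flows~\cite{schmeidler}. We require guarantees to hold for every selection among equilibria.

\subsection{System Optimization and Efficient Tolls}\label{sec:system}

Tolls are transfers, so the total system cost and its optimal value are
\[
U(\f)=O(\f)+\sum_{e\in E}y_el_e(x_e),\qquad U^*=\inf_{\f}U(\f).
\]
For differentiable travel times, the flat tolls $y_el_e'(x_e)$ evaluated at an optimum make that optimum an equilibrium~\cite{dial,yanghuang}. The difficulty is to find them. The following inequality compares an equilibrium under any tolls with any other assignment.

\begin{lemma}[Equilibrium Inequality]\label{lem:vi}
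Let $\f$ be an equilibrium, and write $\tau_e$ for $\tau_e(x_e)$. Every assignment $\f'$ satisfies
\[
U(\f)\le O(\f')+\sum_{e\in E}\big(y_e'l_e(x_e)+\tau_e(x_e'-x_e)\big),
\]
where the last term is the product of $\tau_e$ and $x_e'-x_e$.
\end{lemma}

\begin{proof}
Fix the travel times and tolls at their equilibrium values. Almost every type pays no more under $\f$ than under $\f'$. Integrating over types gives $U(\f)+\sum_e\tau_ex_e\le O(\f')+\sum_e\big(y'_el_e(x_e)+\tau_ex'_e\big)$.
\end{proof}

\subsection{Performance Measures under Incomplete Information}\label{sec:perf}

In each period $t=1,\dots,T$, a possibly randomized \emph{policy} chooses toll schedules, the users reach an equilibrium $\f^t$, and the policy observes the edge flows $\x^t$. The policy knows the network and the travel time functions. For $\alpha\ge1$, its \emph{$\alpha$-regret} is
\[
R_T^\alpha=\E\Big[\sum_{t=1}^T\big(U(\f^t)-\alpha U_t^*\big)\Big],
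\]
where $U_t^*$ is the optimal cost for the population of period $t$. The case $\alpha=1$ is the regret of~\cite{jalota}. We seek the smallest $\alpha$ for which $R_T^\alpha$ can be sublinear, for two kinds of population.

An \emph{$F$-population} is the product of an arbitrary finite measure on trips and a distribution $F$ of values of time with mean $\bar v\in(0,\infty)$. The factor for these populations is $A_d(F)$. To see where it comes from, take many parallel roads with travel time $x^d$ and one unit of flow per road. Spreading the users evenly costs $\bar v$ per user. Separating them, and giving each user road space proportional to $v^{1/(d+1)}$, costs $(\E[v^{1/(d+1)}])^{d+1}$ per user in the limit.

A \emph{$\rho$-population}, for $\rho>1$, is any population whose values of time lie in $[1,\rho]$. The lower endpoint only fixes the unit of money. The factor for these populations compares mixing with separation in the same way.

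\begin{definition}[Separation Constant]\label{def:K}
Let $K_\rho(l)$ be the least $K\ge1$ such that
\begin{equation}\label{eq:K}
\big(\beta\rho x_-+(1-\beta)x_+\big)\,l(x)\le K\big(\beta\rho x_-l(x_-)+(1-\beta)x_+l(x_+)\big)
\end{equation}
whenever $0\le x_-<x_+$, $\beta\in(0,1)$, and $x=\beta x_-+(1-\beta)x_+$. Let $K_\rho(\LL)=\sup_{l\in\LL}K_\rho(l)$.
\end{definition}

The left side of~\eqref{eq:K} is at most $\rho xl(x)$, and $xl(x)$ is convex. Thus $K_\rho(l)\le\rho$.

\section{Tolling Policies and Their Guarantees}\label{sec:upper}

We first bound the equilibrium cost by a convex function (Section~\ref{sec:convex}). We then analyze toll schedules for $F$-populations (Section~\ref{sec:mean}) and $\rho$-populations (Section~\ref{sec:range}). Section~\ref{sec:flat} turns to flat tolls.

\subsection{A Convex Upper Bound}\label{sec:convex}

Consider a BPR network of degree $d$. Fix a reference value of time $\hat v>0$ and put $\kappa=d\hat v$. The marginal-cost toll at this value is $\hat vxl_e'(x)=\kappa a_ex^d$. Define
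\[
\Phi(\f)=O(\f)+\sum_{e}b_ey_e+\hat v\sum_ea_e\Big(\frac{y_e/\hat v+dx_e}{d+1}\Big)^{d+1},\qquad \Phi^*=\inf_{\f}\Phi(\f).
\]
Unlike $U$, the function $\Phi$ is convex.

\begin{lemma}[Convex Upper Bound]\label{lem:phi}
Every assignment satisfies $U\le\Phi$. If $\f$ is an equilibrium with toll values $\tau_e$, then every assignment $\f'$ satisfies
\[
U(\f)\le\Phi(\f')+\sum_e(\kappa a_ex_e^d-\tau_e)(x_e-x_e').
\]
In particular, every equilibrium under the schedules $\kappa a_ex^d$ costs at most $\Phi^*$.
\end{lemma}

\begin{proof}
Differentiation in $x$ shows that, for $x',y'\ge0$,
\[
\max_{x\ge0}\;x^d(y'+\kappa x'-\kappa x)=\hat v\Big(\frac{y'/\hat v+dx'}{d+1}\Big)^{d+1}.
\]
The choice $x=x'$ gives the first claim. For the second, write the term of edge $e$ in Lemma~\ref{lem:vi} as
\[
b_ey'_e+a_ex_e^d(y'_e+\kappa x'_e-\kappa x_e)+(\kappa a_ex_e^d-\tau_e)(x_e-x'_e),
\]
and bound its middle part by the maximum above.
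\end{proof}

\subsection{Tolls Based on the Mean Value of Time}\label{sec:mean}

\begin{theorem}[Efficiency of Mean Value-of-Time Tolls]\label{thm:mean}
Consider a BPR network of degree $d$ and an $F$-population, and let $\hat v=\bar v$. Then $\Phi^*\le A_d(F)\,U^*$. Consequently, every equilibrium under the schedules $\tau_e(x)=\bar vxl_e'(x)$ costs at most $A_d(F)\,U^*$.
\end{theorem}

The inequality $\Phi\le A_d(F)\,U$ does not hold for individual assignments. The proof instead lets some users imitate others who have the same trip and a different value of time.

\begin{proof}
Choose the unit of money so that $\bar v=1$, and write $A=A_d(F)\ge1$. Expectations are over $v\sim F$. Given an assignment $\f$, we construct $\f'$ with $\Phi(\f')\le A\,U(\f)$.

The functions
\[
g(v)=\frac{v+d}{d+1}\qquad\text{and}\qquad h(v)=(Av)^{1/(d+1)}
\]
both have mean one. Hence $\E[(g-h)_+]=\E[(h-g)_+]$, and we call this number $Z$. Let $k(v)=\min\{1,h(v)/g(v)\}$. Under $\f'$, a user of type $(w,\lambda,v)$ follows $\f$ with probability $k(v)$. Otherwise the user draws $v'$ from the density $(h-g)_+/Z$ with respect to $F$, and does what $\f$ prescribes for $(w,\lambda,v')$. If $Z=0$ then nobody imitates, and the terms below that involve $Z$ are read as zero.

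Put $m_0=\E[1-k]$ and $m_1=\E[v(1-k)]$, so that $(m_1+dm_0)/(d+1)=\E[g(1-k)]=Z$. Define
\[
\omega(v)=k(v)+\frac{m_0}{Z}\big(h(v)-g(v)\big)_+,\qquad
\nu(v)=vk(v)+\frac{m_1}{Z}\big(h(v)-g(v)\big)_+ .
\]
Trips and values of time are independent. So the choices made under $\f$ by a unit mass of users with value $v$ are made under $\f'$ by a mass $\omega(v)$ of users, whose values of time add up to $\nu(v)$. We claim that
\begin{equation}\label{eq:three}
\frac{\nu(v)+d\,\omega(v)}{d+1}=h(v),\qquad \nu(v)\le Av,\qquad \omega(v)\le A .
\end{equation}
The left side of the equality is $\min\{g,h\}+(h-g)_+=h$. Where $h\le g$, we have $\nu\le v$ and $\omega\le1$, so both inequalities hold. Where $h>g$, we have $\omega\ge1$ and $\nu\ge v$. There the equality and the inequality of arithmetic and geometric means give
\[
\nu\le(d+1)h-d\le h^{d+1}=Av,\qquad d\,\omega\le(d+1)h-v\le dA^{1/d}\le dA .
\]
This proves~\eqref{eq:three}.

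Let $\xi_e(v)$ be the flow that $\f$ places on edge $e$ from users with value $v$, per unit of $F$-mass. Then
\[
x_e=\E[\xi_e],\qquad y_e=\E[v\xi_e],\qquad x_e'=\E[\omega\xi_e],\qquad y'_e=\E[\nu\xi_e].
\]
The inequalities in~\eqref{eq:three} give $y_e'\le Ay_e$ and $O(\f')\le A\,O(\f)$. The equality in~\eqref{eq:three} and H\"older's inequality give
\[
\Big(\frac{y'_e+dx'_e}{d+1}\Big)^{d+1}=\big(\E[h\xi_e]\big)^{d+1}\le\E[h^{d+1}\xi_e]\,\big(\E[\xi_e]\big)^d=Ay_ex_e^d .
\]
Adding these bounds yields $\Phi(\f')\le A\,U(\f)$. The statement about equilibria follows from Lemma~\ref{lem:phi}.
\end{proof}

\subsection{Tolls Based on the Range of the Values of Time}\label{sec:range}

We now allow general travel times and arbitrary dependence between trips and values of time. To an edge with travel time $l$ we assign the schedule
\begin{equation}\label{eq:toll}
\tau(x)=\rho\sup_{0\le r<1}\frac{r}{1-r}\big(l(x)-K_\rho(l)\,l(rx)\big).
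\end{equation}

\begin{theorem}[Efficiency of Range-Based Tolls]\label{thm:range}
The function~\eqref{eq:toll} is finite, nonnegative, and continuous. Under these schedules, every equilibrium of a $\rho$-population on a network with travel times in $\LL$ costs at most $K_\rho(\LL)\,U^*$.
\end{theorem}

\begin{proof}
Write $K=K_\rho(l)$. The choice $r=0$ shows that $\tau\ge0$, and $\tau(0)=0$ because $K\ge1$. In Definition~\ref{def:K} we have $\beta/(1-\beta)=(x_+-x)/(x-x_-)$. Hence~\eqref{eq:K} says that, for all $0\le x_-<x<x_+$,
\begin{equation}\label{eq:slopes}
\frac{\rho x_-\big(l(x)-Kl(x_-)\big)}{x-x_-}\le\frac{x_+\big(Kl(x_+)-l(x)\big)}{x_+-x}.
\end{equation}
For $x>0$, the supremum of the left side over $x_-$ is $\tau(x)$. So $\tau(x)$ is finite and lies between the two sides.

We next check continuity. If $l$ is constant, then $\tau=0$. Otherwise $K>1$. Indeed, if $K=1$, letting $x_\pm\to x$ in~\eqref{eq:slopes} at a point with $xl'(x)>0$ would give $\rho\le1$. Near a point where $l$ is positive, the terms in~\eqref{eq:toll} are therefore negative for all $r$ above some $r_0<1$. There $\tau$ is a maximum of a jointly continuous function over $r\in[0,r_0]$, so it is continuous. The only other case is the point $0$ when $l(0)=0$. Taking $x_+=2x$ then gives $\tau(x)\le2Kl(2x)\to0$.

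Finally, we claim that for all $x,x'\ge0$ and $v\in[1,\rho]$,
\begin{equation}\label{eq:local}
vx'l(x)+\tau(x)\,(x'-x)\le Kvx'l(x').
\end{equation}
This is clear if $x'=x$ or $x=0$. If $x'<x$, then $\tau(x)(x-x')\ge\rho x'\big(l(x)-Kl(x')\big)_+$, which gives the claim because $v\le\rho$. If $x'>x>0$, then $\tau(x)(x'-x)\le x'\big(Kl(x')-l(x)\big)$, which gives the claim because the right side is nonnegative and $v\ge1$.

For any assignment $\f'$ and edge $e$, we have $y'_e=vx'_e$ for some $v\in[1,\rho]$. Lemma~\ref{lem:vi} and~\eqref{eq:local} then give $U(\f)\le K_\rho(\LL)\,U(\f')$ for every equilibrium $\f$.
\end{proof}

The guarantee holds in each period separately. These schedules therefore have nonpositive $K_\rho(\LL)$-regret for every sequence of $\rho$-populations, whether random or adversarial.

For polynomials, the constant is the classical bound on a ratio of power means~\cite{specht}. Put
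\[
\kappa_d=\sum_{j=1}^d\rho^{j/(d+1)},\qquad K_d(\rho)=\frac{d^d}{(d+1)^{d+1}}\cdot\frac{(1+\kappa_d)^{d+1}}{\kappa_d^d}.
\]

\begin{lemma}[Polynomial Travel Times]\label{lem:poly}
Suppose that $\LL$ contains $x^d$ and consists of polynomials of degree at most $d$ with nonnegative coefficients. Then $K_\rho(\LL)=K_d(\rho)$. Moreover, for a $\rho$-population on a BPR network of degree $d$, the choice $\kappa=\kappa_d$ gives $\Phi\le K_d(\rho)\,U$.
\end{lemma}

The proof is in Appendix~\ref{app:poly}. On BPR networks, the ordinary marginal-cost toll with reference value $\kappa_d/d$ thus attains the constant. For $d=1$, this value is the geometric mean of the lowest and highest values of time.

\subsection{Online Learning Algorithm}\label{sec:flat}

A planner may have to announce flat tolls before each period begins. Algorithm~\ref{alg:flat} moves each toll a fixed fraction of the way toward the marginal-cost toll at the last observed flow. It is a constant-step version of the averaging idea in~\cite{yangmenglee}. It needs a lower bound $v_{\min}>0$ on the values of time.

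\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\Input{Coefficients $(a_e)_{e\in E}$, degree $d$, parameters $\kappa$ and $v_{\min}$}
$\ttau^{(1)}\leftarrow\bm 0$ and $\gamma\leftarrow v_{\min}/(v_{\min}+\kappa)$\;
\For{$t=1,2,\dots$}{
Post the flat tolls $\ttau^{(t)}$ and observe the equilibrium edge flows $\x^t$\;
$\tau_e^{(t+1)}\leftarrow(1-\gamma)\,\tau^{(t)}_e+\gamma\,\kappa a_e(x_e^t)^d$ for every edge $e$\;
}
\caption{Learning Flat Tolls from Aggregate Flows}\label{alg:flat}
\end{algorithm}

\begin{theorem}[Constant Approximate Regret]\label{thm:flat}
Consider a BPR network of degree $d$ with the same population in every period, and suppose that all values of time are at least $v_{\min}$. For every $T$, Algorithm~\ref{alg:flat} satisfies
\[
\sum_{t=1}^TU(\f^t)\le\Big(T+\frac{\kappa}{v_{\min}}\Big)\Phi^*.
\]
Hence $R_T^\alpha\le\alpha\kappa U^*/v_{\min}$ for $F$-populations with $(\kappa,\alpha)=(d\bar v,A_d(F))$, and for $\rho$-populations with $(\kappa,\alpha)=(\kappa_d,K_d(\rho))$.
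\end{theorem}

\begin{proof}
Let $z_e^t=\kappa a_e(x^t_e)^d-\tau_e^{(t)}$, so that $\ttau^{(t+1)}=\ttau^{(t)}+\gamma\z^t$. Fix an assignment $\f'$. By Lemma~\ref{lem:phi}, it suffices to show that
\begin{equation}\label{eq:tele}
\sum_{t=1}^T\z^t\cdot(\x^t-\x')\le\frac{\kappa}{v_{\min}}\Phi(\f').
\end{equation}

A subscript $P$ on a vector denotes the sum of its entries over the edges of $P$. Let $B_{P,u}=v_ub_P$ for a path $P$, and let $B_{o,u}=\lambda_u$. Define the concave functions
\[
H_u(\ttau)=\min_P\Big\{\frac{\kappa}{v_u+\kappa}B_{P,u}+\tau_P\Big\},\qquad H(\ttau)=\int H_u(\ttau)\,d\mu,
\]
where the minimum is over all options of $u$. Put $\theta_u=v_u/(v_u+\kappa)\ge\gamma$. The cost of option $P$ to type $u$ in period $t$, multiplied by $\kappa/(v_u+\kappa)$, equals
\[
\frac{\kappa}{v_u+\kappa}B_{P,u}+\big(\ttau^{(t)}+\theta_u\z^t\big)_P .
\]
So if $u$ uses $P$ at equilibrium, then $z_P^t$ is a supergradient of $s\mapsto H_u(\ttau^{(t)}+s\z^t)$ at $s=\theta_u$. By concavity, the average slope of this function on $[0,\gamma]$ is at least $z^t_P$. Integrating over users gives
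\[
\gamma\,\z^t\cdot\x^t\le H(\ttau^{(t+1)})-H(\ttau^{(t)}).
\]
We sum over $t$ and use $H(\bm0)\ge0$ and $\gamma\sum_t\z^t=\ttau^{(T+1)}$. This gives
\[
\gamma\sum_{t=1}^T\z^t\cdot(\x^t-\x')\le H(\ttau^{(T+1)})-\ttau^{(T+1)}\cdot\x'
\le\frac{\kappa}{v_{\min}+\kappa}\Big(O(\f')+\sum_eb_ey'_e\Big).
\]
The last step bounds each minimum by its average under $\f'$. The bracket is at most $\Phi(\f')$, so dividing by $\gamma$ proves~\eqref{eq:tele}. The regret bounds follow from Theorem~\ref{thm:mean} and Lemma~\ref{lem:poly}.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

We now show that the factors of Section~\ref{sec:upper} cannot be improved by observing flows (Section~\ref{sec:learn}) or by efficient computation from complete information (Section~\ref{sec:hard}).

\subsection{Lower Bound for Learning}\label{sec:learn}

\begin{theorem}[Regret Lower Bound]\label{thm:learn}
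Let $1\le\alpha<K_\rho(\LL)$. There are a network with travel times in $\LL$, a finite family of $\rho$-populations, and a constant $c>0$ with the following property. For every policy and every $T$, some population in the family, repeated in every period, yields $R^\alpha_T\ge cT$ under a suitable selection of equilibria. All of the populations have finite outside costs, the same O-D demands, and the same overall distribution of values of time.
\end{theorem}

\begin{proof}
We hide the users with a high value of time on a random set of roads, and choose outside costs so that no tolls reveal this set.

Choose $l\in\LL$ and $x_-,x_+,\beta$ that violate~\eqref{eq:K} with $K=\alpha$. By continuity, we may take $x_->0$ and $\beta$ rational. Let $x=\beta x_-+(1-\beta)x_+$, and choose $n$ so that $\beta n$ is an integer. The network has $n$ disjoint roads with travel time $l$. Connectors lead from a common source to the start of each road, and from the end of each road to a common sink. Put
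\[
N=nx,\qquad M=\rho\big(l(N)+Nl'_+(N)\big),\qquad \psi(r)=M+\rho\big(2l(N)-l(r)\big)+x_--r,
\]
where $l_+'$ is the right derivative.

There is one population for each set $S$ of $\beta n$ roads. A mass $n(x-x_-)$ of \emph{through} users travels from the source to the sink, with value of time $1$ and outside cost $M$. Road $i$ also has a mass $x_-$ of \emph{local} users, who travel from its start to its end and are indexed uniformly by $r\in[0,x_-]$. Their value of time is $v_i=\rho$ if $i\in S$, and $v_i=1$ otherwise. Local user $r$ has outside cost $\lambda_i(r)=v_il(r)+\psi(r)$. This cost is continuous and strictly decreasing in $r$, and it exceeds $M+\rho l(N)$ for $r<x_-$. The total mass of users is $N$. Spreading the through users evenly over the roads outside $S$ shows that
\begin{equation}\label{eq:optsmall}
U^*\le n\big(\beta\rho x_-l(x_-)+(1-\beta)x_+l(x_+)\big).
\end{equation}

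Fix any toll schedules, and identify local users by their index $(i,r)$. We claim that the set of equilibria does not depend on $S$. The conditions for through users do not involve $S$. Let $x_i$ and $\tau_i$ be the flow and toll on road $i$. If through users use this road, then $\tau_i\le M$, so the condition for its local users is that almost all of them travel. If through users do not use it, then $x_i\le x_-$. Local user $r$ gains $\lambda_i(r)-v_il(x_i)-\tau_i$ by traveling. This gain is continuous and strictly decreasing in $r$, and it equals $\psi(x_i)-\tau_i$ at $r=x_i$. The condition is therefore that the travelers are those in $[0,x_i]$, that $\tau_i\le\psi(x_i)$ if $x_i>0$, and that $\tau_i\ge\psi(x_i)$ if $x_i<x_-$. None of this involves $v_i$, which proves the claim.

Select equilibria by a rule that ignores $S$, and draw $S$ uniformly at random. The assignment in each period is then independent of $S$. Fix such an assignment. Adding users to a road raises its cost by at most $M$ per unit of mass, and all outside costs are at least $M$. So placing every user who stays out on an available road does not increase the cost. After this change, the flows $x_i$ average to $x$, and the expected cost over $S$ is
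\[
\sum_{i=1}^n\big(x_i+\beta(\rho-1)x_-\big)l(x_i)\ge n\big(x+\beta(\rho-1)x_-\big)l(x)=n\big(\beta\rho x_-+(1-\beta)x_+\big)l(x).
\]
The inequality holds because the summand is convex in $x_i$. By our choice of parameters, the last expression exceeds $\alpha$ times the right side of~\eqref{eq:optsmall} by some $c>0$. The average of $R_T^\alpha$ over $S$ is thus at least $cT$.
\end{proof}

\subsection{Lower Bound for Computation}\label{sec:hard}

A planner could avoid the obstacle in Theorem~\ref{thm:learn} by collecting users' preferences. Our main result shows that computation then imposes the same limit. In the statement, $d$, $F$, $\rho$, and $\LL$ are fixed, and the input consists of the network and the O-D demands.

\begin{theorem}[Hardness with Complete Information]\label{thm:hard}
It is NP-hard to approximate $U^*$ within a factor $\alpha\ge1$ in each of the following cases.
\begin{enumerate}
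\item[(a)] The network is a BPR network of degree $d$, the users form an $F$-population, and $\alpha<A_d(F)$.
\item[(b)] The travel times lie in $\LL$, the users form a $\rho$-population, and $\alpha<K_\rho(\LL)$.
\end{enumerate}
This holds even if the network is acyclic, all edges other than connectors are identical, and no user has an outside option. In case (b), two values of time suffice.
\end{theorem}

The theorem rests on a statement about flows that involves no costs. Given a graph with O-D pairs and demands, a \emph{routing} splits each demand fractionally among the paths of its pair. We write $[Q]=\{1,\dots,Q\}$.

\begin{lemma}[Hardness of Separation]\label{lem:sep}
Fix an integer $Q\ge2$ and $\delta>0$. Given a directed acyclic graph, a set $R$ of marked edges, and O-D pairs with a common rational demand, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item \emph{Separable:} $R$ has a partition into sets $R_1,\dots,R_Q$ of equal size such that, for each $q\in[Q]$, some routing puts flow $Q$ on every edge of $R_q$ and none on $R\setminus R_q$.
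\item \emph{Mixed:} every routing has edge flows with $\frac1{|R|}\sum_{e\in R}(x_e-1)^2\le\delta$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof sketch for Lemma~\ref{lem:sep} and Theorem~\ref{thm:hard}]
Label Cover gives a set system in which load can be concentrated only by making consistent choices. These sets cannot be used directly as paths, since a user could switch from one to another wherever they meet. We therefore make many copies of each element and let each path move through the copies by a fixed additive shift. The shifts satisfy no short linear relation, so a user who switches paths cannot reach the destination. They also have small Fourier coefficients, so every routing loads the copies of an element almost equally. In a separable network, users with different values of time can have their own roads. In a mixed network, they cannot. The ratio of the two costs approaches $A_d(F)$ or $K_\rho(\LL)$.
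\end{proof}

Appendix~\ref{app:hard} gives the complete proofs. On BPR networks with finitely many user types, $\Phi$ can be minimized by convex programming, and $U\le\Phi$. By Theorem~\ref{thm:mean} and Lemma~\ref{lem:poly}, $A_d(F)$ and $K_d(\rho)$ are therefore the exact thresholds of polynomial-time approximation on these networks, unless $\mathrm P=\mathrm{NP}$.

\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab:num} evaluates the two formulas. The experiments in~\cite{jalota} use values of time from about \$5 to \$100 per hour, and $d=4$ is the customary BPR degree. If values are uniform on this range and independent of trips, no assignment saves more than $14\%$ of the cost under mean value-of-time tolls. If values may depend on trips arbitrarily, the best guarantee is $2.26$. It is attained with a reference value of about \$28 per hour.

\begin{table}[ht]
\centering
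\begin{tabular}{llcc}
\hline
Factor & Values of time & $d=1$ & $d=4$\\
\hline
$A_d(F)$ & uniform on $[5,100]$ & 1.090 & 1.162\\
$A_d(F)$ & lognormal, $\sigma=0.5$ & 1.064 & 1.105\\
$A_d(F)$ & lognormal, $\sigma=1$ & 1.284 & 1.492\\
$K_d(\rho)$ & $\rho=2$ & 1.030 & 1.049\\
$K_d(\rho)$ & $\rho=4$ & 1.125 & 1.207\\
$K_d(\rho)$ & $\rho=20$ & 1.674 & 2.263\\
\hline
\end{tabular}
\caption{Optimal worst-case factors. Here $\sigma$ is the standard deviation of $\ln v$.}\label{tab:num}
\end{table}

\section{Conclusion and Future Work}\label{sec:conc}

We determined how well a planner can route heterogeneous users when travel times depend on the flow. The optimum cannot in general be learned from aggregate flows, and it is NP-hard to compute. The best achievable factors have explicit formulas. They are attained by tolls that use only the mean or the range of the values of time.

Several questions remain. First, our hard networks are far from planar, and complete information may be more useful on networks that resemble real roads. Second, Theorem~\ref{thm:mean} assumes a common degree, and we do not know the threshold for a fixed $F$ when degrees vary across edges. Third, Theorem~\ref{thm:flat} assumes a fixed population. It would be useful to know how much flat tolls lose against schedules when demand fluctuates moderately.

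\appendix

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We build a set system from Label Cover (Section~\ref{app:sets}), choose the shifts (Section~\ref{app:shifts}), and construct the network (Section~\ref{app:net}). Section~\ref{app:flows} proves Lemma~\ref{lem:sep}, and Section~\ref{app:cost} deduces Theorem~\ref{thm:hard}.

\subsection{A Set System from Label Cover}\label{app:sets}

A Label Cover instance is a bipartite graph with sides $I$ and $J$, together with a map $\pi_{ij}:\Sigma\to\Sigma'$ for each edge $ij$. A labeling gives each $i\in I$ a label $\sigma_i\in\Sigma$ and each $j\in J$ a label $\sigma'_j\in\Sigma'$. It satisfies the edge $ij$ if $\pi_{ij}(\sigma_i)=\sigma'_j$. The following standard result combines the PCP theorem, parallel repetition, and the regular instances of~\cite{feige}.

\begin{theorem}[Hardness of Label Cover~\cite{almss,raz,feige}]\label{thm:lc}
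For every $\eta>0$, there are finite sets $\Sigma,\Sigma'$ and integers $D,D'$ such that the following problem is NP-hard. The input is an instance in which all vertices of $I$ have degree $D$ and all vertices of $J$ have degree $D'$. One must distinguish \emph{yes-instances}, where some labeling satisfies all edges, from \emph{no-instances}, where every labeling satisfies at most a fraction $\eta$ of the edges.
\end{theorem}

Fix $Q$ and $\delta$, and take $\eta=\delta/(4Q)$. From here on, a \emph{constant} is a quantity that depends only on $Q$ and $\delta$.

An \emph{element} is a pair $\omega=(j,z)$ with $j\in J$ and $z:\Sigma'\to[Q]$. Let $\Omega$ be the set of elements. A \emph{plan} of $i\in I$ is a triple $s=(i,\sigma,q)$ with $\sigma\in\Sigma$ and $q\in[Q]$. This plan \emph{contains} the element $(j,z)$ if $j$ is adjacent to $i$ and $z(\pi_{ij}(\sigma))=q$. Each plan contains $DQ^{|\Sigma'|-1}$ elements, and each element lies in exactly $D'|\Sigma|$ plans.

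A \emph{mixture} $m$ gives the plans weights $m_s\ge0$ that sum to one over the plans of each $i$. Its \emph{load} is
\[
\Lambda_m(\omega)=\frac{Q}{D'}\sum_{s\ni\omega}m_s .
\]

\begin{lemma}[Loads in the Set System]\label{lem:sets}
For a yes-instance, $\Omega$ has a partition into sets $\Omega_1,\dots,\Omega_Q$ of equal size such that, for each $q$, some mixture has load $Q$ on $\Omega_q$ and zero elsewhere. For a no-instance, every mixture satisfies $\frac1{|\Omega|}\sum_\omega(\Lambda_m(\omega)-1)^2\le Q\eta$.
\end{lemma}

\begin{proof}
Given a labeling that satisfies all edges, let $\Omega_q=\{(j,z):z(\sigma'_j)=q\}$. Put weight one on each plan $(i,\sigma_i,q)$. Every element of $\Omega_q$ lies in $D'$ of these plans, and every other element lies in none.

Now take a no-instance and a mixture $m$. For $j\in J$, define a probability distribution on $\Sigma'\times[Q]$ and its marginal by
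\[
p_j(\sigma',q)=\frac1{D'}\sum_{i\sim j}\ \sum_{\sigma:\,\pi_{ij}(\sigma)=\sigma'}m_{(i,\sigma,q)},\qquad p_j(\sigma')=\sum_qp_j(\sigma',q).
\]
Then $\Lambda_m(j,z)=Q\sum_{\sigma'}p_j(\sigma',z(\sigma'))$. For uniformly random $z$, the summands are independent. The load therefore has mean one and variance at most
\[
Q\sum_{\sigma',q}p_j(\sigma',q)^2\le Q\sum_{\sigma'}p_j(\sigma')^2 .
\]
Label each $i$ with the label of a plan drawn from $m$, and label each $j$ independently according to the marginal $p_j$. The expected fraction of satisfied edges is $\frac1{|J|}\sum_j\sum_{\sigma'}p_j(\sigma')^2$. This is at most $\eta$, which completes the proof.
\end{proof}

\subsection{Choice of the Shifts}\label{app:shifts}

\begin{lemma}[Shifts]\label{lem:shifts}
For all positive integers $C,L,M$, there are a prime $p>L$, an integer $n$, and residues $h_\iota\in\Z_p$, indexed by $\iota=(c,r)\in[C]\times[n]$, with the following properties.
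\begin{enumerate}
\item[(i)] If $1\le\ell\le L$ and $h_{\iota_1}+\dots+h_{\iota_\ell}=\ell h_\iota$, then $\iota_1=\dots=\iota_\ell=\iota$.
\item[(ii)] For every $c\in[C]$ and every nonzero $\theta\in\Z_p$, we have $\big|\frac1n\sum_{r=1}^n\exp(2\pi\mathrm{i}\,\theta h_{c,r}/p)\big|\le1/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=\lceil\ln^2p\rceil$ and draw the residues independently and uniformly. In a relation forbidden by (i), some index other than $\iota$ has a coefficient between $1$ and $L$. Such a relation holds with probability $1/p$, and there are at most $L(Cn)^{L+1}$ of them. By Hoeffding's inequality for the real and imaginary parts, (ii) fails with probability at most $4Cp\exp(-n/(4M^2))$. Both failure probabilities tend to zero as $p\to\infty$.
\end{proof}

\subsection{Construction of the Network}\label{app:net}

Give each element a color $\chi(\omega)\in[L_0]$ so that the elements of any one plan have distinct colors. Give each plan a color $c(s)\in[C]$ so that plans with a common element have distinct colors. Greedy coloring does this with constants $L_0$ and $C$. Let
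\[
M=\lceil8Q^2|\Sigma|^2/\delta\rceil,\qquad L=ML_0,
\]
and take $p$, $n$, and the shifts from Lemma~\ref{lem:shifts}. These are constants and can be built into the reduction. The network has three ingredients.

\paragraph{Marked edges:} For each $\omega\in\Omega$, $k\in[M]$, and $g\in\Z_p$, there is a marked edge $e(\omega,k,g)$ with its own two endpoints. It has \emph{position} $g$ and \emph{layer} $\ell(\omega,k)=(k-1)L_0+\chi(\omega)\in[L]$.

\paragraph{O-D pairs:} For each $i\in I$, $g\in\Z_p$, and $r\in[n]$, there is a pair $(i,g,r)$ with its own origin and destination and with demand $Q/(D'n)$. Its origin has layer $0$ and position $g$. Its destination has layer $L+1$.

\paragraph{Connectors:} For each plan $s$ of $i$, the pair $(i,g,r)$ has a \emph{standard path} $P(s,g,r)$. This path visits the marked edges
\[
e\big(\omega,k,\ g+\ell(\omega,k)\,h_{c(s),r}\big),\qquad \omega\in s,\quad k\in[M],
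\]
in increasing order of layer. New connectors, which belong to this standard path only, join the origin to the first of these edges, each edge to the next, and the last to the destination. We give these connectors the \emph{index} $(c(s),r)$.

\medskip
Every connector leads to a higher layer, so the network is acyclic. Its size is linear in the size of the Label Cover instance.

\begin{lemma}[No Other Paths]\label{lem:paths}
Every path from the origin of a pair to its destination is one of that pair's standard paths.
\end{lemma}

\begin{proof}
Consider a path of the pair $(i,g,r)$. It alternates between connectors and marked edges. Its last connector belongs to some $P(s,g,r)$ and has index $\iota=(c(s),r)$. Its last marked edge therefore has position $g+\ell h_\iota$, where $\ell\le L$ is the layer of that edge.

An earlier connector that has index $\iota'$ and advances $\ell'$ layers changes the position by $\ell'h_{\iota'}$. The path starts in layer $0$ at position $g$, so $\ell h_\iota$ is a sum of $\ell$ shifts that includes the shift of every earlier connector. By Lemma~\ref{lem:shifts}(i), all connectors on the path have index $\iota$.

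Two consecutive connectors meet the same marked edge. Their plans share an element and have the same color, so they are the same plan. Their standard paths also have the same $r$ and pass through the same position in the same layer, so they have the same $g$. Hence all of the connectors belong to $P(s,g,r)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sep}}\label{app:flows}

By Lemma~\ref{lem:paths}, a routing is described by the fractions $f_s(g,r)\in[0,1]$ of demand sent along the paths $P(s,g,r)$. Let $m_s$ be the average of $f_s(g,r)$ over $(g,r)$. Then $m$ is a mixture. Define
\[
\phi_{s,\ell}(g)=\frac1n\sum_{r=1}^nf_s\big(g-\ell h_{c(s),r},\,r\big)-m_s .
\]
The flow on the marked edge $e=e(\omega,k,g)$ is
\begin{equation}\label{eq:flow}
x_e=\Lambda_m(\omega)+\frac{Q}{D'}\sum_{s\ni\omega}\phi_{s,\ell(\omega,k)}(g).
\end{equation}
The next lemma controls the second term. Norms are $L^2$ norms with respect to uniform probability measures.

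\begin{lemma}[Copies Are Loaded Evenly]\label{lem:even}
For every routing, every plan $s$, and any distinct layers $\ell_1,\dots,\ell_M\in[L]$, we have $\sum_{k=1}^M\|\phi_{s,\ell_k}\|^2\le2$.
\end{lemma}

\begin{proof}
Write $h_r=h_{c(s),r}$ and $\phi_k=\phi_{s,\ell_k}$. Let $(g,r)$ be uniform, and put $Y_k=\phi_k(g+\ell_kh_r)$. The position $g+\ell_kh_r$ is uniform and independent of $r$. Hence $Y_k$ is the conditional expectation of $f_s-m_s$ given this position, and
\[
\E[(f_s-m_s)Y_k]=\|Y_k\|^2=\|\phi_k\|^2 .
\]
Each $\phi_k$ has mean zero. For $k\ne k'$, Fourier expansion on $\Z_p$ gives
\[
\E[Y_kY_{k'}]=\sum_{\theta\ne0}\hat\phi_k(\theta)\,\overline{\hat\phi_{k'}(\theta)}\cdot\frac1n\sum_{r=1}^n\exp\big(2\pi\mathrm i\,\theta(\ell_k-\ell_{k'})h_r/p\big).
\]
Here $\theta(\ell_k-\ell_{k'})\neq0$ in $\Z_p$, since $p$ is a prime larger than $L$. Lemma~\ref{lem:shifts}(ii), the Cauchy--Schwarz inequality, and Parseval's identity give $|\E[Y_kY_{k'}]|\le\|\phi_k\|\|\phi_{k'}\|/M$.

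Let $W=\sum_k\|\phi_k\|^2$. Then $\|\sum_kY_k\|^2\le W+\frac1M(\sum_k\|\phi_k\|)^2\le2W$. Since $|f_s-m_s|\le1$, we obtain $W=\E[(f_s-m_s)\sum_kY_k]\le\sqrt{2W}$. Thus $W\le2$.
\end{proof}

For a yes-instance, let $R_q$ consist of the marked edges whose element lies in $\Omega_q$. Take the mixture $m$ that Lemma~\ref{lem:sets} provides for $q$, and set $f_s(g,r)=m_s$. All of the functions $\phi_{s,\ell}$ vanish, so~\eqref{eq:flow} shows that the network is separable.

For a no-instance, take any routing and fix $\omega$. The sum in~\eqref{eq:flow} has $D'|\Sigma|$ terms. By Lemma~\ref{lem:even}, each has mean square at most $2/M$ over $(k,g)$. The mean square of $x_e-\Lambda_m(\omega)$ is therefore at most $2Q^2|\Sigma|^2/M$. Together with Lemma~\ref{lem:sets}, this gives
\[
\frac1{|R|}\sum_{e\in R}(x_e-1)^2\le2Q\eta+\frac{4Q^2|\Sigma|^2}{M}\le\delta .
\]
So the network is mixed, and Lemma~\ref{lem:sep} follows from Theorem~\ref{thm:lc}. \qed

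\subsection{From Separation to System Cost}\label{app:cost}

Fix a nonzero travel time function $l$, a rational $x>0$, and a distribution $F$ with mean $\bar v\in(0,\infty)$. Partition the values of time into finitely many classes, with probabilities $F_k>0$ and conditional means $v_k$. Fix positive rationals $\beta_k$ that sum to one. We show that it is NP-hard to approximate $U^*$ within any factor smaller than
\begin{equation}\label{eq:gap}
\frac{\bar v\,l(x)}{\sum_kF_kv_k\,l(xF_k/\beta_k)} .
\end{equation}

Let $Q\ge2$ be a common denominator of the $\beta_k$, and take a network from Lemma~\ref{lem:sep} with $\delta=\varepsilon^3$ for a small $\varepsilon>0$. Give the marked edges travel time $l$, and make all other edges connectors. Each O-D pair receives $x$ times its demand in users, with values of time distributed as $F$ and with $\lambda=\infty$.

If the network is separable, give class $k$ its own $\beta_kQ$ of the $Q$ routings and split its users equally among them, regardless of their values within the class. The class then has $\beta_k|R|$ marked edges to itself, each with flow $xF_k/\beta_k$. Hence
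\[
U^*\le|R|\,x\sum_kF_kv_k\,l(xF_k/\beta_k).
\]

If the network is mixed, take any assignment. The numbers $x_e/x$ are the edge flows of a routing. So are the numbers $y_e/(\bar vx)$, because every O-D pair has mean value of time $\bar v$. By Markov's inequality, both numbers are at least $1-\varepsilon$ on all but a fraction $2\varepsilon$ of the marked edges. Hence
\[
U^*\ge|R|\,(1-2\varepsilon)(1-\varepsilon)\,\bar vx\,l\big((1-\varepsilon)x\big).
\]
The ratio of the two bounds tends to~\eqref{eq:gap} as $\varepsilon\to0$, which proves the claim.

For part (a), take the travel time function $l(\xi)=\xi^d$ and $x=1$. Let the $\beta_k$ approach numbers proportional to $F_kv_k^{1/(d+1)}$. The denominator of~\eqref{eq:gap} then tends to
\[
\Big(\sum_kF_kv_k^{1/(d+1)}\Big)^{d+1}=\big(\E[\tilde v^{1/(d+1)}]\big)^{d+1},
\]
where $\tilde v$ is the conditional mean of $v$ given its class. Since $v$ is integrable, a fine enough finite partition makes $\E|\tilde v-v|$ arbitrarily small. By concavity,
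\[
\big|\E[\tilde v^{1/(d+1)}]-\E[v^{1/(d+1)}]\big|\le\big(\E|\tilde v-v|\big)^{1/(d+1)}.
\]
So~\eqref{eq:gap} can be made arbitrarily close to $A_d(F)$.

For part (b), choose $l\in\LL$ and rationals $0<x_-<x_+$ and $\beta$ that violate~\eqref{eq:K} with $K=\alpha$, and put $x=\beta x_-+(1-\beta)x_+$. Let $F$ give probability $\beta x_-/x$ to the value $\rho$ and the remaining probability to the value $1$. Give these two classes the shares $\beta$ and $1-\beta$. Then~\eqref{eq:gap} equals
\[
\frac{\big(\beta\rho x_-+(1-\beta)x_+\big)\,l(x)}{\beta\rho x_-l(x_-)+(1-\beta)x_+l(x_+)},
\]
which exceeds $\alpha$. This proves Theorem~\ref{thm:hard}. \qed

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

By the definition of $\kappa_d$, the two sides of
\begin{equation}\label{eq:chord}
v+\kappa_d\le(1+\kappa_d)\,v^{1/(d+1)}
\end{equation}
are equal at $v=1$ and at $v=\rho$. The right side is concave, so~\eqref{eq:chord} holds on $[1,\rho]$.

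Consider~\eqref{eq:K} for the monomial of degree $d$. Let $F$ give probability $\beta x_-/x$ to $\rho$ and the rest to $1$. The left side of~\eqref{eq:K} is $x^{d+1}\E_F[v]$. By Jensen's inequality, the factor multiplying $K$ is
\[
\beta\big(\rho^{1/(d+1)}x_-\big)^{d+1}+(1-\beta)x_+^{d+1}\ge x^{d+1}\big(\E_F[v^{1/(d+1)}]\big)^{d+1}.
\]
Equality holds when $x_+=\rho^{1/(d+1)}x_-$, and varying $\beta$ then produces every nondegenerate distribution on $\{1,\rho\}$. So the separation constant of this monomial is the supremum of $A_d(F)$ over distributions on $\{1,\rho\}$.

For such a distribution, put $m=\E_F[v^{1/(d+1)}]\in[1,\rho^{1/(d+1)}]$. The equality cases of~\eqref{eq:chord} give
\[
A_d(F)=\frac{(1+\kappa_d)m-\kappa_d}{m^{d+1}}.
\]
This function of $m$ equals one at both ends of the interval. Its only critical point is a maximum at $m=(d+1)\kappa_d/(d(1+\kappa_d))$, where its value is $K_d(\rho)$.

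By the power mean inequality, $A_j(F)$ is nondecreasing in $j$. Therefore~\eqref{eq:K} holds with $K=K_d(\rho)$ for all monomials of degree between $1$ and $d$, and it clearly holds for constants. It is linear in $l$, so it holds for their nonnegative combinations. This proves that $K_\rho(\LL)=K_d(\rho)$.

Finally, let $\hat v=\kappa_d/d$, and write $y_e=vx_e$ with $v\in[1,\rho]$. By~\eqref{eq:chord},
\[
\hat v\Big(\frac{y_e/\hat v+dx_e}{d+1}\Big)^{d+1}
=\frac{d^d}{(d+1)^{d+1}}\cdot\frac{(v+\kappa_d)^{d+1}}{\kappa_d^d}\,x_e^{d+1}\le K_d(\rho)\,y_ex_e^d .
\]
The other terms of $\Phi$ and $U$ coincide and $K_d(\rho)\ge1$, so $\Phi\le K_d(\rho)\,U$. \qed

\end{document}
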